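\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}

\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\bp}{\beta^{\psi}}
\newcommand{\lp}{\lambda^{\psi}}
\newcommand{\tb}{\tilde{\beta}}
\newcommand{\tr}{\tilde{r}}
\newcommand{\Fb}{\bar F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sharp Rates for the Implicit Regularization of\\ Variance Reduced Stochastic Mirror Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
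\maketitle

\begin{abstract}
A least squares problem may have many solutions, and the training algorithm decides which one is returned. Luo, Huo and Mei showed that variance reduced stochastic mirror descent (VRSMD) selects the solution that minimizes its mirror map. For a strongly convex mirror map, they bound the gap in mirror value after $T$ steps by $\mathcal{O}(T^{-1/2})$ and the excess loss by $\mathcal{O}(T^{-1})$, assuming that the mirror gradient at the output is bounded. We remove this assumption and double both exponents. The last snapshot of the same algorithm has mirror gap $\mathcal{O}(T^{-1})$ and excess loss $\mathcal{O}(T^{-2})$, and these bounds are tight up to absolute constants. The mirror map need not be differentiable, and the data need not admit an exact fit. With Katyusha-type momentum the rates become $\mathcal{O}(T^{-2})$ and $\mathcal{O}(T^{-4})$. As an application, we obtain linear convergence for smooth mirror maps without long inner loops, and almost sure convergence to the minimum $\ell_{1+\delta}$ norm solution used in sparse recovery.
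\end{abstract}

\section{Introduction}
Many training objectives are averages over a large sample. Stochastic mirror descent (SMD) reads one observation per step, and variance reduction \cite{JZ} allows it to converge with a constant step-size even when the observations cannot all be fitted. The combined method is called VRSMD.

When the objective has several minimizers, mirror descent favors the one with the smallest value of the mirror map $\psi$. This is known as implicit regularization \cite{GLSS,AH}. Luo, Huo and Mei \cite[Theorem 1]{LHM} established it for VRSMD in linear regression, with $\mathcal{O}(\epsilon^{-2})$ steps for accuracy $\epsilon$. They conjectured that accelerated versions of VRSMD have the same property. Faster rates are known for related algorithms, which assume an exact fit \cite{JLZ,TNL,RB,LL}, restrict the mirror map \cite{SLTW,XQH}, or involve all observations in every step \cite{Mal,SJ}. Appendix \ref{app:comp} compares these works with ours and credits the ideas we borrow.

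This paper has three results.
\begin{itemize}
\item For every strongly convex $\psi$ and every data set, we double both exponents of \cite{LHM} without changing the iteration (Theorem \ref{thm:main}).
\item We prove implicit regularization for a Katyusha-type version of VRSMD, for which the exponents double again (Theorem \ref{thm:acc}).
\item We show that these exponents cannot be improved for these algorithms (Theorem \ref{thm:low}).
\end{itemize}
The table lists the expected errors after $T$ steps, for a fixed inner loop length.
\begin{center}
\begin{tabular}{lccc}
\hline
 & mirror gap & excess loss & squared distance to the limit\\
\hline
\cite[Theorem 1(a)]{LHM} & $T^{-1/2}$ (one-sided) & $T^{-1}$ & not stated\\
Theorem \ref{thm:main} & $T^{-1}$ & $T^{-2}$ & $T^{-1}$\\
Theorem \ref{thm:acc} & $T^{-2}$ & $T^{-4}$ & $T^{-2}$\\
\hline
\end{tabular}
\end{center}

\textbf{Notation.} We fix an arbitrary norm $\|\cdot\|$ on $\R^p$, with dual norm $\|\cdot\|_*$. For a matrix $X\ne0$, $\col(X^T)$ is its row space and $s_m$ is its smallest nonzero singular value. The letter $C$ stands for an absolute constant that may change from line to line. Constants in $\mathcal{O}(\cdot)$ may depend on everything except the number of iterations and the target accuracy.

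\textbf{Organization.} Section \ref{sec:form} gives the problem and the algorithm. Section \ref{sec:main} contains the upper bounds. Section \ref{sec:further} treats particular mirror maps and the lower bounds, and Section \ref{sec:conc} lists open questions. The proofs are in the appendix.

\section{Formulation and Algorithm}\label{sec:form}
We first describe the solution that is selected, and then the iteration that selects it.

\subsection{Formulation}
Let $X\in\R^{n\times p}$ be a nonzero matrix with rows $x_i^T$, and let $y\in\R^n$. The objective is
\[
F(\beta)=\frac1n\sum_{i=1}^n f_i(\beta),\qquad f_i(\beta)=\tfrac12(x_i^T\beta-y_i)^2 .
\]
We do not assume that $X\beta=y$ is solvable. For a strongly convex $\psi:\R^p\to\R$, the minimum mirror interpolant is
\[
\bp=\argmin_\beta\{\psi(\beta):F(\beta)=\min F\}.
\]
Put $L=\max_i\|x_i\|_*^2$, $A=X/\sqrt n$ and $r(\beta)=A(\beta-\bp)$. Since $\nabla F(\bp)=0$, the excess loss and the gradient are
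\[
\Fb(\beta):=F(\beta)-F(\bp)=\tfrac12\|r(\beta)\|_2^2,\qquad \nabla F(\beta)=A^Tr(\beta).
\]
Because $\psi$ is finite and convex, the optimality condition for $\bp$ provides a subgradient $z^\psi\in\partial\psi(\bp)$ of the form $z^\psi=A^T\lp$. We fix such a pair $(z^\psi,\lp)$.

\subsection{VRSMD Algorithm}
Let $\nabla\psi^*(z)$ be the unique minimizer of $\psi(\cdot)-\ip{z}{\cdot}$, so that $\beta=\nabla\psi^*(z)$ exactly when $z\in\partial\psi(\beta)$. Each iterate $\beta$ is stored with such a subgradient $z$, and copying an iterate also copies its subgradient. If $\psi$ is differentiable, then $z=\nabla\psi(\beta)$.

\begin{algo}[VRSMD]\label{alg}
Choose $z^0$, a step-size $\eta>0$ and integers $m,S\ge1$. Set $z_1^1=z^0$ and $\beta_1^1=\tb^0=\nabla\psi^*(z^0)$. In epoch $s=1,\dots,S$, compute the full gradient at the snapshot $\tb^{s-1}$. Then, for $t=1,\dots,m$, draw $i$ uniformly from $\{1,\dots,n\}$ and set
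\begin{equation}\label{eq:update}
z_{t+1}^s=z_t^s-\eta\big[\nabla f_i(\beta_t^s)-\nabla f_i(\tb^{s-1})+\gamma_s\nabla F(\tb^{s-1})\big],\qquad \beta_{t+1}^s=\nabla\psi^*(z_{t+1}^s).
\end{equation}
\begin{description}
\item[Option I:] $\gamma_s=1$. Draw $\tb^s$ uniformly from $\beta_1^s,\dots,\beta_m^s$, and set $\beta_1^{s+1}=\beta_{m+1}^s$.
\item[Option II:] $\gamma_s=1$. Draw $\tb^s$ in the same way, and set $\beta_1^{s+1}=\tb^s$.
\item[Option III:] $\gamma_s=5+s/20$. Set $\tb^s=\big(1-\frac1{\gamma_s}\big)\tb^{s-1}+\frac1{\gamma_sm}\sum_{t=2}^{m+1}\beta_t^s$ and $\beta_1^{s+1}=\beta_{m+1}^s$.
\end{description}
All random indices are independent. The output is the last snapshot $\tb^S$.
\end{algo}

We write $T=mS$ and $h=\eta m$, so that $hS=\eta T$. A run uses $(n+2m)S$ component gradients. Options I and II are the two iterations of \cite{LHM}. For Option II that paper also returns $\tb^S$. For Option I it returns a point $\beta^a$ drawn uniformly from the $T$ iterates $\beta_t^s$, $t\le m$, $s\le S$. We analyze both outputs.

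\begin{remark}
Put $u=\tb^{s-1}+(\beta_t^s-\tb^{s-1})/\gamma_s$. The bracket in \eqref{eq:update} equals $\gamma_s[\nabla f_i(u)-\nabla f_i(\tb^{s-1})+\nabla F(\tb^{s-1})]$. Thus Option III is the simplified form of Katyusha \cite{AZ} that keeps only the momentum towards the snapshot; see \cite{ZSC}, and \cite{Hien} for mirror versions. Our momentum weight $1/\gamma_s=20/(s+100)$ has a larger numerator than the customary $2/(s+4)$, and the proof uses this.
\end{remark}

\section{Implicit Regularization}\label{sec:main}
We state the definitions, then a convergence result, and then the main theorems.

\begin{definition}[Bregman divergence and strong convexity]
For a point $\beta$ with subgradient $z$, let $D(u,\beta)=\psi(u)-\psi(\beta)-\ip{z}{u-\beta}$. At $\bp$ we use $z^\psi$. The map $\psi$ is $\alpha$-strongly convex if $D(u,\beta)\ge\frac\alpha2\|u-\beta\|^2$ for all $u$, $\beta$ and $z\in\partial\psi(\beta)$.
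\end{definition}

\begin{definition}[$\epsilon$-solution]
A random point $\beta$ is an $\epsilon$-solution if $\E[\psi(\beta)-\psi(\bp)]\le\epsilon$ and $\E\Fb(\beta)\le\epsilon$.
\end{definition}

\begin{definition}[Error bound]
For $1<q\le2$, the $(q,M)$-error bound holds if
\[
D(\bp,\beta)\le M\max\{\Fb(\beta)^{q/2},\Fb(\beta)\}\qquad\text{whenever }\beta=\nabla\psi^*(z),\ z\in\col(X^T).
\]
\end{definition}

Throughout the paper we assume that
\begin{equation}\label{eq:ass}
\psi\text{ is $\alpha$-strongly convex},\qquad \eta\le\frac{\alpha}{21L},\qquad z^0=A^T\lambda^0\text{ for some }\lambda^0\in\R^n,
\end{equation}
and that $m\ge2$ in Option II, which otherwise never moves. These conditions follow from those of \cite[Theorem 1]{LHM}, where the norm is Euclidean and $\eta<\alpha/(24L)$. Define
\[
a_s=\E\Fb(\tb^s),\qquad b_s=a_{s-1}+a_s,\qquad P_s=\E D(\bp,\beta_1^{s+1})+\tfrac h2a_s .
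\]
Our bounds involve the two deterministic quantities
\[
P_0=D(\bp,\tb^0)+\tfrac h2\Fb(\tb^0),\qquad K=\|\lambda^0\|_2^2+\|\lp\|_2^2+\eta(m+n)P_0 .
\]

\begin{proposition}\label{prop}
Run Option I or Option II, and let $c=1/10$ or $c=1/48$, respectively.

\textbf{(a)} For all $s\ge1$ and $1\le t\le m+1$,
\begin{gather}
P_s\le P_{s-1}-chb_s,\label{eq:desc}\\
P_s-2hb_s\le\E D(\bp,\beta_t^s)\le P_{s-1}.\label{eq:inner}
\end{gather}

\textbf{(b)} For all $S\ge1$, the last snapshot satisfies $\E\Fb(\tb^S)\le CP_{\lfloor S/2\rfloor}/(\eta T)$.
\end{proposition}

Part (b) has no logarithmic factor, and its right side contains the potential at the middle of the run. We will show that this potential is itself $\mathcal{O}(1/T)$, which leads to the main result.

\begin{theorem}\label{thm:main}
Under Option I or Option II, $\max_t\|\beta_t^s-\bp\|\to0$ almost surely as $s\to\infty$. The rates are as follows.

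\textbf{(a)} Under Option I, the uniformly drawn iterate satisfies
\[
\E[\psi(\beta^a)-\psi(\bp)]\le\frac1T\Big(\frac{\|\lambda^0\|_2^2}{2\eta}+20nP_0\Big),\qquad \E\Fb(\beta^a)\le\frac{10P_0}{\eta T}.
\]

\textbf{(b)} Under either option, for every $S\ge1$,
\begin{equation}\label{eq:main}
\E\Fb(\tb^S)\le\frac{CK}{(\eta T)^2},\qquad \E|\psi(\tb^S)-\psi(\bp)|\le\frac{CK}{\eta T},\qquad \E D(\bp,\tb^S)\le\frac{CK}{\eta T}.
\end{equation}
For a fixed problem and fixed $\eta$ and $m$, these three errors are $o(T^{-2})$, $o(T^{-1})$ and $o(T^{-1})$.

\textbf{(c)} Suppose also that the $(q,M)$-error bound holds. If $q<2$, the three errors in \eqref{eq:main} are
\[
\mathcal{O}(T^{-2/(2-q)}),\qquad\mathcal{O}(T^{-1/(2-q)}),\qquad\mathcal{O}(T^{-q/(2-q)}).
\]
If $q=2$, they are at most $2\tau^SP_0/h$, $C\sqrt{K\tau^SP_0/h}$ and $\tau^{S-1}P_0$, where $\tau=\big(1+\frac{h}{48M+96h}\big)^{-1}<1$.
\end{theorem}

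\begin{remark}
Theorem 1(a) of \cite{LHM} assumes $\|\nabla\psi(\beta^a)\|_2\le B$, and its bound on the mirror gap is proportional to $B/(s_m\sqrt T)$. Part (a) shows that the same output is an $\epsilon$-solution after $\mathcal{O}(1/\epsilon)$ steps rather than $\mathcal{O}(1/\epsilon^2)$. For the usual start $z^0=0$ we can take $\lambda^0=0$, and the bound contains neither $B$ nor $s_m$. The order $1/\epsilon$ is exact for this output whenever $\Fb(\tb^0)>0$, because $\beta^a=\tb^0$ with probability at least $1/T$. The faster decay of the loss in (b) therefore requires a different output.
\end{remark}

\begin{remark}
The shortest choice of $\lp$ has $\|\lp\|_2\le\sqrt n\|z^\psi\|_2/s_m$. Thus $K$ involves only the initial point and the solution. By strong convexity, \eqref{eq:main} also gives $\E\|\tb^S-\bp\|^2\le CK/(\alpha\eta T)$.
\end{remark}

The next theorem confirms the conjecture of \cite{LHM} for the accelerated method in Option III.

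\begin{theorem}\label{thm:acc}
Under Option III, $\tb^s\to\bp$ almost surely, and for every $S\ge1$,
\begin{equation}\label{eq:acc}
\E\Fb(\tb^S)\le\frac{CK}{h^2S^4},\qquad \E|\psi(\tb^S)-\psi(\bp)|\le\frac{CK}{hS^2},\qquad \E D(\tb^S,\bp)\le\frac{CK}{hS^2}.
\end{equation}
\end{theorem}

With $m=n$ and $\eta=\alpha/(21L)$, a mirror gap of $\epsilon$ thus costs at most $C\big(n+\sqrt{nLK/(\alpha\epsilon)}\big)$ component gradients. No penalty is added to $F$, and the iteration does not use $\epsilon$, $K$ or $s_m$.

\section{Further Understanding of Implicit Regularization}\label{sec:further}
We apply Theorem \ref{thm:main}(c) to two classes of mirror maps, and then turn to the sharpness of the rates.

\begin{corollary}\label{cor}
Run Option I or Option II.

\textbf{(a)} If $\nabla\psi$ is $\ell$-Lipschitz in the Euclidean norm, the linear rates of Theorem \ref{thm:main}(c) hold with $M=4\ell n/s_m^2$.

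\textbf{(b)} Let $0<\delta<1$, $\|\cdot\|=\|\cdot\|_{1+\delta}$, $\psi=\frac12\|\cdot\|_{1+\delta}^2$ and $\alpha=\delta$. The iterates converge almost surely to the least squares solution $\beta^{(\delta)}$ of minimum $\ell_{1+\delta}$ norm, and
\[
\E\|\tb^S-\beta^{(\delta)}\|_{1+\delta}^2=\mathcal{O}\big(T^{-\frac{1+\delta}{1-\delta}}\big),\qquad \E\Fb(\tb^S)=\mathcal{O}\big(T^{-\frac2{1-\delta}}\big).
\]
\end{corollary}

The linear rate in \cite[Theorem 1(b)]{LHM} is limited to Option II and needs at least $m>\ell n/(\eta s_m^2)$. Part (a) removes both restrictions, although the contraction factor of \cite{LHM} can be smaller than ours where it applies.

The limit in part (b) is the estimator that \cite[Theorem 2]{LHM} shows to be close to a sparse true parameter. That paper reaches it with the map $\|\cdot\|_{1+\delta}^{1+\delta}$, assuming that the iterates stay bounded. With the squared norm, no such assumption is needed.

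\begin{theorem}[Sharpness]\label{thm:low}
Fix $n$, $m$, $\alpha$ and $\eta\le\alpha/21$. There are problems with $p=L=1$ that satisfy \eqref{eq:ass} and have the following properties.

\textbf{(a)} For Options I and II and each $T\ge\max\{n,\alpha/(2\eta)\}$, some problem with $K>0$ satisfies the reverse of all three inequalities in \eqref{eq:main} with $C=1/64$.

\textbf{(b)} For each $1<q<2$, a single problem satisfies a $(q,M)$-error bound and has errors of exactly the three orders in Theorem \ref{thm:main}(c).

\textbf{(c)} Run Option III with any predetermined sequence $\gamma_s\ge1$. Over a fixed family of problems with bounded $K$, the suprema of the three errors in \eqref{eq:acc} are at least positive constants times $S^{-4}$, $S^{-2}$ and $S^{-2}$.
\end{theorem}

\section{Conclusions and Future Research}\label{sec:conc}
We have determined the worst-case rates at which VRSMD, with and without momentum, approaches the minimum mirror interpolant in linear regression. Three questions remain.

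First, the loss bound concerns snapshots. For a prescribed inner iterate with $t\le m$, it gives the rate $T^{-2}$ with an extra factor $m$, since $\E\Fb(\beta_t^S)\le ma_S$. The correct dependence on $m$ is open.

Second, our lower bounds apply to Algorithm \ref{alg} only. They do not settle the complexity of the problem over all stochastic algorithms.

Third, our control of the Lagrange multipliers uses the squared loss. Generalized linear models would need a different argument.

\begin{thebibliography}{99}\small
\bibitem{AZ} Z. Allen-Zhu, ``Katyusha: The first direct acceleration of stochastic gradient methods,'' \emph{JMLR}, vol. 18, 2018.
\bibitem{AH} N. Azizan and B. Hassibi, ``Stochastic gradient/mirror descent: Minimax optimality and implicit regularization,'' \emph{ICLR}, 2019.
\bibitem{BCL} K. Ball, E. Carlen and E. Lieb, ``Sharp uniform convexity and smoothness inequalities for trace norms,'' \emph{Invent. Math.}, vol. 115, 1994.
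\bibitem{BE} P. Borwein and T. Erd\'elyi, \emph{Polynomials and Polynomial Inequalities}. Springer, 1995.
\bibitem{GLSS} S. Gunasekar, J. Lee, D. Soudry and N. Srebro, ``Characterizing implicit bias in terms of optimization geometry,'' \emph{ICML}, 2018.
\bibitem{HKR} F. Hanzely, D. Kovalev and P. Richt\'arik, ``Variance reduced coordinate descent with acceleration: New method with a surprising application to finite-sum problems,'' \emph{ICML}, 2020.
\bibitem{Hien} L. T. K. Hien, C. V. Nguyen, H. Xu, C. Lu and J. Feng, ``Accelerated randomized mirror descent algorithms for composite non-strongly convex optimization,'' arXiv:1605.06892.
\bibitem{JLZ} Q. Jin, X. Lu and L. Zhang, ``Stochastic mirror descent method for linear ill-posed problems in Banach spaces,'' arXiv:2207.06584.
\bibitem{JZ} R. Johnson and T. Zhang, ``Accelerating stochastic gradient descent using predictive variance reduction,'' \emph{NeurIPS}, 2013.
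\bibitem{LW} C.-P. Lee and S. J. Wright, ``First-order algorithms converge faster than $O(1/k)$ on convex problems,'' arXiv:1812.08485.
\bibitem{LL} H. Li and Z. Lin, ``On the complexity analysis of the primal solutions for the accelerated randomized dual coordinate ascent,'' arXiv:1807.00261.
\bibitem{LHM} Y. Luo, X. Huo and Y. Mei, ``Implicit regularization properties of variance reduced stochastic mirror descent,'' arXiv:2205.00058.
\bibitem{Mal} Y. Malitsky, ``The primal-dual hybrid gradient method reduces to a primal method for linearly constrained optimization problems,'' arXiv:1706.02602.
\bibitem{Nes} Y. Nesterov, ``How to make the gradients small,'' \emph{Optima}, no. 88, 2012.
\bibitem{RB} A. Raj and F. Bach, ``Explicit regularization of stochastic gradient methods through duality,'' arXiv:2003.13807.
\bibitem{SK} M. Schliserman and T. Koren, ``Near-optimal last-iterate convergence of SGD in the smooth interpolation regime,'' arXiv:2610.25469.
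\bibitem{SL} F. Sch\"opfer and D. A. Lorenz, ``Linear convergence of the randomized sparse Kaczmarz method,'' arXiv:1610.02889.
\bibitem{SLTW} F. Sch\"opfer, D. A. Lorenz, L. Tondji and M. Winkler, ``Extended randomized Kaczmarz method for sparse least squares and impulsive noise problems,'' \emph{Linear Algebra Appl.}, vol. 652, 2022.
\bibitem{SZ} O. Shamir and T. Zhang, ``Stochastic gradient descent for non-smooth optimization: Convergence results and optimal averaging schemes,'' \emph{ICML}, 2013.
\bibitem{SJ} M. Staudigl and P. Jacquot, ``Random block coordinate methods for inconsistent convex optimisation problems,'' arXiv:2212.12045.
\bibitem{SBC} W. Su, S. Boyd and E. Cand\`es, ``A differential equation for modeling Nesterov's accelerated gradient method: Theory and insights,'' \emph{JMLR}, vol. 17, 2016.
\bibitem{TNL} L. Tondji, I. Necoara and D. A. Lorenz, ``Acceleration and restart for the randomized Bregman-Kaczmarz method,'' arXiv:2310.17338.
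\bibitem{XQH} J. Xie, H.-D. Qi and D. Han, ``Efficient variance reduction for randomized Kaczmarz methods via residual-tracking control variates,'' arXiv:2610.39537.
\bibitem{ZSC} K. Zhou, F. Shang and J. Cheng, ``A simple stochastic variance reduced algorithm with fast convergence rates,'' \emph{ICML}, 2018.
\end{thebibliography}

\appendix

\section{Comparison with Earlier Work}\label{app:comp}
The closest work is \cite{LHM}, which was discussed above. We group the other related results by their assumptions.

\textbf{Data with an exact fit.} When $X\beta=y$ is solvable, SMD is coordinate descent on a dual problem. This gives the rate $T^{-1}$ in Bregman divergence; see \cite{JLZ} and \cite[Theorem 4.3]{TNL}. Dual acceleration gives $T^{-2}$; see \cite{RB} and \cite[Theorem 4.5]{TNL}. Through strong convexity, those bounds give $T^{-1}$ and $T^{-2}$ for the loss of the final point, compared with $T^{-2}$ and $T^{-4}$ here. Li and Lin \cite{LL} obtain order $T^{-2}$ for the objective gap and constraint violation of averaged primal points of accelerated dual coordinate ascent. Without an exact fit, the dual problem behind these methods is unbounded and the analyses do not apply.

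\textbf{Data without an exact fit.} Linear rates are known for the extended Kaczmarz method \cite{SLTW}, which uses columns as well as rows and needs an error bound. They are also known for a variance reduced Kaczmarz method in the Euclidean geometry \cite{XQH}. The primal-dual methods in \cite{Mal,SJ} handle strongly convex objectives, with objective gap $\mathcal{O}(k^{-2})$ after $k$ iterations. They use $\psi$ as an explicit proximal term, and each iteration involves all $n$ observations, through the whole matrix or a block of columns. The exponents in Theorem \ref{thm:acc} are thus familiar from other algorithms. What is new there is that they hold for variance reduced sampling of observations on the unpenalized loss, for all data and all strongly convex $\psi$.

\textbf{Techniques.} The potential $P_s$ is, up to constants, the one used in \cite{LHM}. Tracking Lagrange multipliers follows \cite{JLZ,RB}. In our setting they perform variance reduced coordinate descent, as studied in \cite{HKR}, on the dual of the problem with $y$ projected onto $\col(X)$. Splitting a run in half to gain a factor $1/T$ is from \cite{Nes}. Little-$o$ rates from summability appear in \cite{LW}, and linear rates from Bregman error bounds in \cite{SL}. The potential for Option III is modeled on the energy in \cite{SBC}.

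Comparison with an earlier iterate is the device of \cite{SZ}. Last-iterate bounds for stochastic gradient descent usually lose logarithmic factors, including the recent bound for smooth interpolation problems \cite{SK}. In Proposition \ref{prop}(b) we avoid this loss by canceling the noise of each epoch against a negative term from the preceding epoch.

\section{Lemmas}
Every random variable below takes finitely many values, so all expectations exist. In the first two lemmas we consider one step of \eqref{eq:update}, from $(\beta,z)$ to $(\beta^+,z^+)$, with snapshot $\tb$ and parameter $\gamma$. We write $\E_i$ for expectation over its index $i$ given the past, and $e_i$ for the $i$th unit vector of $\R^n$. Put
\[
r=r(\beta),\quad r^+=r(\beta^+),\quad \tr=r(\tb),\quad d=r-\tr,\quad w=r+(\gamma-1)\tr,\quad \xi=nd_ie_i-d .
\]
For the analysis only, we attach a multiplier $\lambda$ to each iterate. It starts at $\lambda^0$, is copied with the iterate, and is updated by
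\begin{equation}\label{eq:lam}
\lambda^+=\lambda-\eta(w+\xi).
\end{equation}

\begin{lemma}\label{lem:mult}
Every iterate satisfies $z=A^T\lambda$. The noise satisfies
\begin{equation}\label{eq:noise}
\E_i\xi=0,\qquad \E_i\|\xi\|_2^2=(n-1)\|d\|_2^2,\qquad \E_i\|A^T\xi\|_*^2\le4L\|d\|_2^2 .
\end{equation}
For every iterate $\beta$ and every $u\in\R^p$,
\begin{align}
\ip{\lambda-\lp}{r(\beta)}&=D(\bp,\beta)+D(\beta,\bp),\label{eq:sym}\\
\psi(u)-\psi(\bp)&=\ip{\lp}{r(u)}+D(u,\bp).\label{eq:gap}
\end{align}
\end{lemma}
\begin{proof}
We have $\nabla f_i(\beta)-\nabla f_i(\tb)=\sqrt n\,d_ix_i=A^T(nd_ie_i)$. Hence the bracket in \eqref{eq:update} is $A^T(nd_ie_i+\gamma\tr)=A^T(w+\xi)$, and $z=A^T\lambda$ follows by induction.

The vector $nd_ie_i$ has mean $d$ and second moment $n\|d\|_2^2$, which gives the first two parts of \eqref{eq:noise}. Also $\E_i\|\sqrt n\,d_ix_i\|_*^2\le L\|d\|_2^2$. Centering multiplies a second moment by at most $4$ in any norm, which gives the third part.

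Both sides of \eqref{eq:sym} equal $\ip{z-z^\psi}{\beta-\bp}$. Finally, \eqref{eq:gap} is the definition of $D(u,\bp)$.
\end{proof}

\begin{lemma}\label{lem:step}
If $u$ is determined by the past, then
\begin{equation}\label{eq:step}
\E_iD(u,\beta^+)-D(u,\beta)\le-\eta\,\E_i\Big[\ip{w}{r^+-r(u)}+\tfrac12\|r^+-r\|_2^2\Big]+\tfrac{\eta}{10}\|d\|_2^2 .
\end{equation}
For $\gamma=1$ this reads
\begin{equation}\label{eq:step1}
\E_iD(u,\beta^+)-D(u,\beta)\le-\eta\Big[\E_i\Fb(\beta^+)-\Fb(u)+\tfrac12\|r-r(u)\|_2^2-\tfrac1{10}\|d\|_2^2\Big].
\end{equation}
\end{lemma}
\begin{proof}
For any two points with subgradients, the definition of $D$ gives
\begin{equation}\label{eq:three}
D(u,\beta^+)-D(u,\beta)=\ip{z^+-z}{\beta^+-u}-D(\beta^+,\beta).
\end{equation}
Let $v=\beta^+-\beta$. Since $z^+-z=-\eta A^T(w+\xi)$ and $\E_i\ip{A^T\xi}{\beta-u}=0$, the expectation of \eqref{eq:three} is at most
\[
\E_i\Big[-\eta\ip{w}{r^+-r(u)}+\eta\|A^T\xi\|_*\|v\|-\tfrac\alpha2\|v\|^2\Big].
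\]
By Young's inequality, the last two terms sum to at most
\[
\frac{\eta^2\|A^T\xi\|_*^2}{2(\alpha-\eta L)}-\frac{\eta L}2\|v\|^2 .
\]
Now $L\|v\|^2\ge\|Av\|_2^2=\|r^+-r\|_2^2$, and $2\eta L/(\alpha-\eta L)\le1/10$ by \eqref{eq:ass}. With \eqref{eq:noise} this proves \eqref{eq:step}. For $\gamma=1$ we have $w=r$, and expanding the squares gives \eqref{eq:step1}.
\end{proof}

\begin{lemma}\label{lem:eb}
Let $z\in\col(X^T)$ and $\beta=\nabla\psi^*(z)$, and let $v$ be the orthogonal projection of $\beta-\bp$ onto $\col(X^T)$. Then
\[
D(\bp,\beta)\le D(\bp+2v,\bp),\qquad \|v\|_2^2\le2n\Fb(\beta)/s_m^2 .
\]
\end{lemma}
\begin{proof}
Put $u=\bp+2v$. The inequality $\psi(u)\ge\psi(\beta)+\ip{z}{u-\beta}$ gives
\[
D(u,\bp)\ge D(\beta,\bp)+\ip{z-z^\psi}{u-\beta}.
\]
Both $u-\beta$ and $\beta-\bp$ project to $v$, and $z-z^\psi\in\col(X^T)$. So the inner product equals $\ip{z-z^\psi}{\beta-\bp}\ge D(\bp,\beta)$. The second claim follows from $s_m^2\|v\|_2^2\le\|Xv\|_2^2=2n\Fb(\beta)$.
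\end{proof}

\section{Proof for Proposition \ref{prop}}
Within epoch $s$ we drop the superscript $s$ and write $r_t=r(\beta_t)$, $\tr=r(\tb^{s-1})$ and
\[
\phi_t=\E\Fb(\beta_t),\qquad D_t=\E D(\bp,\beta_t),\qquad \sigma_t=\E\|r_t-\tr\|_2^2 .
\]
We also write $D^s=\E D(\bp,\beta_1^{s+1})$. Note that $\sum_{t=1}^m\phi_t=ma_s$ and $\sigma_t\le4\phi_t+4a_{s-1}$.

Set $\omega_t=1$ in Option I and $\omega_t=1-t/m$ in Option II. By the rule for starting the next epoch, any function $G$ of an iterate, its subgradient and its multiplier satisfies
\begin{equation}\label{eq:weights}
\E G(\beta_1^{s+1})-\E G(\beta_1^s)=\sum_{t=1}^m\omega_t\big[\E G(\beta_{t+1})-\E G(\beta_t)\big],\qquad \frac m4\le\sum_{t=1}^m\omega_t\le m .
\end{equation}

\begin{proof}[Proof of (a)]
Take $u=\bp$ in \eqref{eq:step1} and discard $\phi_{t+1}\ge0$. This gives
\begin{equation}\label{eq:Dt}
D_{t+1}-D_t\le-\eta\phi_t+\tfrac{\eta}{10}\sigma_t\le-\tfrac35\eta\phi_t+\tfrac25\eta a_{s-1}.
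\end{equation}
Hence $D_t\le D^{s-1}+\frac25ha_{s-1}\le P_{s-1}$, which is the upper bound in \eqref{eq:inner}.

\emph{Option I.} Summing \eqref{eq:Dt} over the epoch gives $D^s-D^{s-1}\le-\frac35ha_s+\frac25ha_{s-1}$. This is \eqref{eq:desc} with $c=1/10$. Summing from $t$ to $m$ gives $D_t\ge D^s-\frac25ha_{s-1}\ge P_s-hb_s$.

\emph{Option II.} Here $\beta_1=\tb^{s-1}$ and $\phi_1=a_{s-1}$. Take $u=\beta_1$ in \eqref{eq:step1} and sum over $t<m$. The divergence starts at zero and stays nonnegative, so
\begin{equation}\label{eq:mono}
h(a_s-a_{s-1})\le-\tfrac25\eta\sum_{t<m}\sigma_t\le0 .
\end{equation}
The inequality $\|\tr\|_2^2\le6\|r_t\|_2^2+\frac65\|r_t-\tr\|_2^2$ gives $\phi_t\ge a_{s-1}/6-\sigma_t/10$. Insert this in the first inequality of \eqref{eq:Dt}. By \eqref{eq:weights} and $\omega_m=0$,
\[
D^s-D^{s-1}\le-\tfrac h{24}a_{s-1}+\tfrac\eta5\sum_{t<m}\sigma_t .
\]
Adding half of \eqref{eq:mono} yields $P_s-P_{s-1}\le-ha_{s-1}/24\le-hb_s/48$.

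For the lower bound in \eqref{eq:inner}, apply \eqref{eq:three} with $(u,\beta,\beta^+)=(\bp,\beta_t,\beta_1)$. Together with \eqref{eq:lam} it gives
\[
D_t-D_1\ge\E\ip{\lambda_t-\lambda_1}{r_1}=-\eta\sum_{k<t}\E\ip{r_k}{r_1}\ge-\eta\sum_{k<t}(\phi_k+\phi_1)\ge-hb_s .
\]
Since $D_1=P_{s-1}-ha_{s-1}/2\ge P_s-hb_s$, the claim follows.
\end{proof}

\begin{proof}[Proof of (b)]
Put $U_s=\sum_{l=s+1}^Sa_l$. We first show that
\begin{equation}\label{eq:U}
U_s\le(S-s+4)a_s+a_{s-1},\qquad 1\le s\le S .
\end{equation}
This is trivial for $s=S$. In Option II it follows from \eqref{eq:mono}, which says that $a_s$ is nonincreasing.

In Option I, let $s<S$, fix $j\le m$, and take $u=\beta_j^s$. Sum the expectation of \eqref{eq:step1} from step $j$ of epoch $s$ to the end of epoch $S$. There are at most $(S-s+1)m$ such steps. The points they produce include all $\beta_t^l$ with $s<l\le S$ and $t\le m$. The divergences telescope, and the first one is zero. Using $\|d\|_2^2\le2\|r-r(u)\|_2^2+2\|\tr-r(u)\|_2^2$, we obtain
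\[
mU_s\le(S-s+1)m\,\E\Fb(u)+\sum_{\text{steps}}\Big(\tfrac15\E\|\tr-r(u)\|_2^2-\tfrac3{10}\E\|r-r(u)\|_2^2\Big).
\]
Consider an epoch $l\ge s+2$. The index defining $\tb^{l-1}$ is uniform and independent of the earlier history, so the positive terms of epoch $l$ add up to
\[
\tfrac15\sum_{t=1}^m\E\|r(\beta_t^{l-1})-r(u)\|_2^2 .
\]
They are canceled by the negative terms of epoch $l-1$, all of which occur in the sum. The positive terms of epochs $s$ and $s+1$ remain, and their total is at most $\frac45m\,(a_{s-1}+a_s+2\E\Fb(u))$. Averaging over $j$ replaces $\E\Fb(u)$ by $a_s$ and proves \eqref{eq:U}.

Now let $k_s=S-s+6$ and $Y_s=\big(U_s+\frac{a_s}{k_s-1}\big)/k_s$ for $0\le s\le S$. For $s\ge1$ and $k=k_s$,
\[
k(k+1)(Y_{s-1}-Y_s)=\Big(k-\frac{k+1}{k-1}\Big)a_s+a_{s-1}-U_s\ge0
\]
by \eqref{eq:U}, since $(k+1)/(k-1)\le2$. For $0\le s<S$, \eqref{eq:desc} therefore gives
\[
\frac{a_S}{30}=Y_S\le Y_s\le\frac1{S-s}\sum_{l=s+1}^Sb_l\le\frac{48P_s}{h(S-s)} .
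\]
Take $s=\lfloor S/2\rfloor$.
\end{proof}

\section{Proof for Theorem \ref{thm:main}}
\begin{proof}
For a fixed $\mu\in\R^n$, \eqref{eq:lam} and \eqref{eq:noise} give
\begin{align}
\E\|\lambda_{t+1}-\mu\|_2^2-\E\|\lambda_t-\mu\|_2^2
&=-2\eta\,\E\ip{\lambda_t-\mu}{r_t}+\eta^2\big(2\phi_t+(n-1)\sigma_t\big)\notag\\
&\le-2\eta\,\E\ip{\lambda_t-\mu}{r_t}+4n\eta^2(\phi_t+a_{s-1}).\label{eq:fejer}
\end{align}
Over one epoch the last term sums to $4n\eta hb_s$. By \eqref{eq:desc}, $h\sum_{s\ge1}b_s\le P_0/c$.

\emph{Part (a).} By convexity, $\psi(\beta_t)-\psi(\bp)\le\ip{z_t}{\beta_t-\bp}=\ip{\lambda_t}{r_t}$. Summing \eqref{eq:fejer} with $\mu=0$ over all $T$ steps gives
\[
2\eta T\,\E[\psi(\beta^a)-\psi(\bp)]\le\|\lambda^0\|_2^2+40n\eta P_0 .
\]
Also $\E\Fb(\beta^a)=\frac1S\sum_{s=1}^Sa_s\le10P_0/(hS)$.

\emph{Summability of the potential.} Take $\mu=\lp$ and let $N^s=\E\|\lambda_1^{s+1}-\lp\|_2^2$. By \eqref{eq:sym} and \eqref{eq:inner}, $\E\ip{\lambda_t-\lp}{r_t}\ge\max\{0,P_s-2hb_s\}$. Hence \eqref{eq:fejer} and \eqref{eq:weights} give
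\[
N^s\le N^{s-1}-\tfrac h2P_s+4\eta(m+n)hb_s,\qquad \E\|\lambda_t^s-\lp\|_2^2\le N^{s-1}+4n\eta hb_s .
\]
We have $N^0+192\eta(m+n)P_0\le192K$ and $hP_0\le K$. Summing over the epochs therefore yields
\begin{equation}\label{eq:sum}
h\sum_{s\ge0}P_s\le385K,\qquad \sup_{s,t}\E\|\lambda_t^s-\lp\|_2^2\le192K .
\end{equation}
By \eqref{eq:inner}, $\sum_{s,t}\E D(\bp,\beta_t^s)<\infty$. Thus $\sum_{s,t}\|\beta_t^s-\bp\|^2$ is almost surely finite, which proves almost sure convergence.

\emph{Part (b).} The sequence $P_s$ is nonincreasing, so \eqref{eq:sum} gives $P_s\le385K/(h(s+1))$ and $sP_s\to0$. Proposition \ref{prop}(b) now gives $a_S\le CK/(\eta T)^2$ and $a_S=o(T^{-2})$. Averaging \eqref{eq:inner} over $t\le m$ gives
\begin{equation}\label{eq:Dsnap}
\E D(\bp,\tb^S)\le P_{S-1}.
\end{equation}
Let $\tilde\lambda$ be the multiplier of $\tb^S$. By \eqref{eq:sym} and \eqref{eq:gap},
\[
|\psi(\tb^S)-\psi(\bp)|\le\big(\|\lp\|_2+\|\tilde\lambda-\lp\|_2\big)\|r(\tb^S)\|_2 .
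\]
The Cauchy--Schwarz inequality and \eqref{eq:sum} then give
\begin{equation}\label{eq:psisnap}
\E|\psi(\tb^S)-\psi(\bp)|\le C\sqrt{Ka_S}.
\end{equation}
The remaining claims of (b) follow from \eqref{eq:Dsnap} and \eqref{eq:psisnap}.

\emph{Part (c).} Average the lower bound in \eqref{eq:inner} over $t\le m$ and apply the error bound. For $q=2$ this gives
\[
P_s\le(M+2h)b_s\le\frac{48M+96h}h(P_{s-1}-P_s).
\]
So $P_s\le\tau P_{s-1}$. The claims follow from $a_S\le2P_S/h$, \eqref{eq:Dsnap} and \eqref{eq:psisnap}.

For $q<2$, Jensen's inequality gives $P_s\le M(b_s^{q/2}+b_s)+2hb_s$. The sequence $b_s$ is bounded. By \eqref{eq:desc}, there is therefore $c'>0$ such that
\[
P_{s-1}-P_s\ge c'P_s^{1+\nu},\qquad \nu=(2-q)/q .
\]
We may assume that all $P_s$ are positive. If $P_s\ge P_{s-1}/2$, then
\[
P_s^{-\nu}-P_{s-1}^{-\nu}\ge\nu P_{s-1}^{-1-\nu}(P_{s-1}-P_s)\ge\nu c'2^{-1-\nu}.
\]
Otherwise this difference is at least $(2^\nu-1)P_0^{-\nu}$. Hence $P_s=\mathcal{O}(s^{-q/(2-q)})$. Proposition \ref{prop}(b), \eqref{eq:psisnap} and \eqref{eq:Dsnap} give the three rates.
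\end{proof}

\section{Proof for Theorem \ref{thm:acc}}
\begin{proof}
We keep the notation $a_s$, $D_t$, $D^s$ and $N^s$, now for Option III. In epoch $s$, write $\gamma=\gamma_s$, $\theta_t=\lambda_t-\lp$, $w_t=r_t+(\gamma-1)\tr$ and
\[
\rho_0^2=\E\|\tr\|_2^2=2a_{s-1},\qquad \rho_1^2=\frac1m\sum_{t=1}^m\E\|r_t\|_2^2,\qquad \Gamma=\rho_1+(\gamma-1)\rho_0 ,
\]
with $\rho_0,\rho_1\ge0$. By Minkowski's inequality, $\frac1m\sum_{t=1}^m\E\|w_t\|_2^2\le\Gamma^2$. We also set
\[
g_s=\frac1m\sum_{t=2}^{m+1}\E\ip{\theta_t}{r_t},\qquad \chi_s=\E\ip{\lambda_1^{s+1}-\lp}{r(\tb^s)} .
\]
By \eqref{eq:sym}, $g_s\ge0$.

\emph{Step 1: a decreasing energy.} For $u=\bp$, the bracket in \eqref{eq:step} equals
\[
\tfrac12\|r^++(\gamma-1)\tr\|_2^2+\tfrac12\|r\|_2^2-\tfrac12(\gamma-1)^2\|\tr\|_2^2 .
\]
Since $\|d\|_2^2\le2\|r\|_2^2+2\|\tr\|_2^2$, it follows that
\begin{equation}\label{eq:accstep}
D_{t+1}-D_t\le-\tfrac\eta2\E\|r_{t+1}+(\gamma-1)\tr\|_2^2-\tfrac{3\eta}{10}\E\|r_t\|_2^2+\eta\big[(\gamma-1)^2+\tfrac25\big]a_{s-1}.
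\end{equation}
The average of $r_{t+1}+(\gamma-1)\tr$ over $t\le m$ is $\gamma r(\tb^s)$. Summing and using Jensen's inequality, we get
\[
D^s+h\gamma^2a_s+\tfrac3{10}h\rho_1^2\le D^{s-1}+h\big[(\gamma-1)^2+\tfrac25\big]a_{s-1}.
\]
Define $\Phi_s=D^s+h\gamma_s(\gamma_s-1)a_s$ and $\Delta_s=\Phi_{s-1}-\Phi_s$, with $\gamma_0=5$. Since $\gamma_{s-1}=\gamma-\frac1{20}$ and $\gamma\ge5$,
\[
\gamma_{s-1}(\gamma_{s-1}-1)-(\gamma-1)^2-\tfrac25=0.9\gamma-1.3475\ge0.6\gamma .
\]
Therefore $\Delta_s\ge h\gamma a_s+\frac3{10}h(\gamma\rho_0^2+\rho_1^2)$. We also have $\Gamma^2\le\gamma(\rho_1^2+(\gamma-1)\rho_0^2)$, and so
\begin{equation}\label{eq:diss}
h\Gamma^2\le\tfrac{10}3\gamma\Delta_s,\qquad h(\rho_0^2+\rho_1^2)\le4\Delta_s,\qquad h\gamma(a_{s-1}+a_s)\le\tfrac53\Delta_s .
\end{equation}
Summing \eqref{eq:accstep} from $t$ to $m$ shows that $D_t\ge D^s-h\gamma^2a_{s-1}$ for all $t\le m+1$. With \eqref{eq:sym}, this gives
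\begin{equation}\label{eq:glow}
g_s\ge\Phi_s-h\gamma^2(a_{s-1}+a_s)\ge\Phi_s-\tfrac53\gamma\Delta_s .
\end{equation}

\emph{Step 2: the multipliers.} Let $1\le j\le k\le m+1$, and let the random vector $v$ be determined before step $j$. The noise in \eqref{eq:lam} has conditional mean zero, so
\begin{equation}\label{eq:drift}
|\E\ip{\theta_k-\theta_j}{v}|=\eta\Big|\sum_{l=j}^{k-1}\E\ip{w_l}{v}\Big|\le h\Gamma\,(\E\|v\|_2^2)^{1/2}.
\end{equation}
Expanding the square in \eqref{eq:lam} and using \eqref{eq:noise}, we have
\[
\frac{N^s-N^{s-1}}2=\sum_{t=1}^m\E\Big[-\eta\ip{\theta_t}{r_t}-\eta(\gamma-1)\ip{\theta_t}{\tr}+\frac{\eta^2}2\Big(\|w_t\|_2^2+(n-1)\|r_t-\tr\|_2^2\Big)\Big].
\]
The first term is nonpositive. In the second, we replace $\theta_t$ by $\theta_1$ using \eqref{eq:drift}. Since $(\gamma-1)\rho_0\le\Gamma$ and $\eta\le h$, we obtain
\begin{equation}\label{eq:N}
\frac{N^s-N^{s-1}}2\le-h(\gamma-1)\chi_{s-1}+\tfrac32h^2\Gamma^2+n\eta h(\rho_0^2+\rho_1^2).
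\end{equation}
Next we use the definition of $\tb^s$, and apply \eqref{eq:drift} with $k=m+1$, for $(j,v)=(1,\tr)$ and for $(j,v)=(t,r_t)$, $2\le t\le m$. This gives
\begin{equation}\label{eq:chi}
\gamma\chi_s=(\gamma-1)\E\ip{\theta_{m+1}}{\tr}+\frac1m\sum_{t=2}^{m+1}\E\ip{\theta_{m+1}}{r_t}\ge(\gamma-1)\chi_{s-1}+g_s-h\Gamma^2 .
\end{equation}

\emph{Step 3: the combined potential.} Let $\kappa_s=(s+81)/18$. Since $\gamma_s=(s+100)/20$,
\begin{equation}\label{eq:kappa}
\gamma_{s-1}\kappa_{s-1}=(\gamma_s-1)(1+\kappa_s),\qquad \kappa_s\ge\tfrac9{10}\gamma_s,\qquad \kappa_s+\tfrac32\le\tfrac65\gamma_s .
\end{equation}
Set $H_s=\frac12N^s-h\gamma_s\kappa_s\chi_s$. When we combine \eqref{eq:N} and \eqref{eq:chi}, the terms in $\chi_{s-1}$ cancel by the identity in \eqref{eq:kappa}. With \eqref{eq:diss}, we are left with
\begin{align*}
H_s-H_{s-1}&\le-h\kappa_sg_s+(\kappa_s+\tfrac32)h^2\Gamma^2+n\eta h(\rho_0^2+\rho_1^2)\\
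&\le-h\kappa_sg_s+(4h\gamma^2+4n\eta)\Delta_s .
\end{align*}
By \eqref{eq:kappa} and \eqref{eq:glow}, $\frac23\kappa_sg_s\ge\frac35\gamma g_s\ge\frac35\gamma\Phi_s-\gamma^2\Delta_s$. Hence
\[
H_s-H_{s-1}\le-\tfrac h3\kappa_sg_s-\tfrac35h\gamma\Phi_s+(5h\gamma^2+4n\eta)(\Phi_{s-1}-\Phi_s).
\]
Define $V_s=H_s+(5h\gamma_{s+1}^2+4n\eta)\Phi_s$. Since $5(\gamma_{s+1}^2-\gamma^2)=\frac\gamma2+\frac1{80}\le\frac35\gamma$, we conclude that
\[
V_s+\tfrac h3\kappa_sg_s\le V_{s-1}.
\]
Young's inequality gives $h\gamma_s\kappa_s|\chi_s|\le\frac12N^s+h^2\gamma_s^2\kappa_s^2a_s$. We have $\kappa_s\le\frac65\gamma_s$ and $h\gamma_s^2a_s\le\frac54\Phi_s$, so the last term is at most $2h\gamma_s^2\Phi_s$. It follows that $V_s\ge3h\gamma_s^2\Phi_s$. Since $N^0\le2K$ and $\Phi_0\le40P_0$, it also follows that $V_0\le CK$. Thus
\begin{equation}\label{eq:accsum}
h\gamma_S^2\Phi_S+h\sum_{s=1}^S\kappa_sg_s\le CK .
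\end{equation}

\emph{Step 4: the rates.} From \eqref{eq:accsum}, $a_S\le\frac54\Phi_S/(h\gamma_S^2)\le CK/(h^2S^4)$.

Let $J_s=\E D(\tb^s,\bp)$. The function $D(\cdot,\bp)$ is convex, so \eqref{eq:sym} gives $\gamma_sJ_s\le(\gamma_s-1)J_{s-1}+g_s$. Multiplying by $\kappa_s$ and using \eqref{eq:kappa}, we find
\[
\gamma_s\kappa_sJ_s\le\gamma_{s-1}\kappa_{s-1}J_{s-1}+\kappa_sg_s .
\]
Moreover $J_0\le\chi_0\le N^0/(2h)+ha_0\le CK/h$. Summing and using \eqref{eq:accsum} gives $J_S\le CK/(hS^2)$. By \eqref{eq:gap},
\[
\E|\psi(\tb^S)-\psi(\bp)|\le\|\lp\|_2\sqrt{2a_S}+J_S\le CK/(hS^2).
\]
Finally, $\sum_sJ_s<\infty$ and strong convexity give almost sure convergence.
\end{proof}

\section{Proof of Corollary \ref{cor}}
\begin{proof}
In case (a), Lemma \ref{lem:eb} gives $D(\bp,\beta)\le\frac\ell2\|2v\|_2^2\le4\ell n\Fb(\beta)/s_m^2$. This is the required error bound.

In case (b), put $q=1+\delta$. The map $\frac12\|\cdot\|_q^2$ is $(q-1)$-strongly convex with respect to $\|\cdot\|_q$ \cite{BCL}, and $\bp=\beta^{(\delta)}$. We claim that, for some $M'$ and all $u$,
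\[
D(\bp+u,\bp)\le M'\max\{\|u\|_2^q,\|u\|_2^2\}.
\]
If $\bp=0$, the left side is $\frac12\|u\|_q^2$ and the claim is clear. Otherwise the gradient $\nabla\psi(\beta)=\|\beta\|_q^{2-q}(\mathrm{sign}(\beta_j)|\beta_j|^{q-1})_j$ is $(q-1)$-H\"older near $\bp$, which proves the claim for $u$ in a small ball. Outside that ball it holds because $\psi$ grows quadratically. Lemma \ref{lem:eb} now gives a $(q,M)$-error bound, and Theorem \ref{thm:main} applies.
\end{proof}

\section{Proof of Theorem \ref{thm:low}}
\begin{proof}
Let $p=1$, and let $x_i=1$ and $y_i=\bar y$ for all $i$. Then $L=1$, $\bp=\bar y$ and $\Fb(\beta)=\frac12(\beta-\bar y)^2$. We use the shortest multipliers, for which $\|\lambda^0\|_2=|z^0|$ and $\|\lp\|_2=|z^\psi|$. In Options I and II every step is
\[
z_{k+1}=z_k-\eta(\beta_k-\bar y),
\]
and $\tb^S$ is the term $\beta_k$ of this deterministic sequence for some random $k\le T$.

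\emph{Part (a).} Take $\ell=2\eta T\ge\alpha$, $\psi(\beta)=\ell\beta^2/2$, $\bar y=1/\ell$ and $z^0=0$. Then $z^\psi=1$. Since $\eta(m+n)\le\ell$ and $h\le\ell$,
\[
K=1+\eta(m+n)\Big(\frac1{2\ell}+\frac h{4\ell^2}\Big)\le2 .
\]
We have $\bar y-\beta_k=(1-\frac1{2T})^k\bar y$, so $0\le\tb^S\le\bar y/2$. The three errors are therefore at least $\frac1{32(\eta T)^2}$, $\frac3{16\eta T}$ and $\frac1{16\eta T}$.

\emph{Part (b).} Take $\psi(\beta)=\beta+|\beta|^q/q+\alpha\beta^2/2$, $\bar y=0$ and $\tb^0=1$. The error bound holds because
\[
D(0,\beta)=(1-1/q)|\beta|^q+\alpha\beta^2/2 .
\]
While $\beta_k>0$, the number $\zeta_k=z_k-1=\beta_k^{q-1}+\alpha\beta_k$ satisfies $\zeta_{k+1}=\zeta_k-\eta\beta_k\in[\zeta_k/2,\zeta_k]$. By induction, $0<\beta_k\le1$ for all $k$. Put $\nu=(2-q)/(q-1)$. Since $\beta_k\le\zeta_k^{1+\nu}$,
\[
\zeta_{k+1}^{-\nu}-\zeta_k^{-\nu}\le\nu\zeta_{k+1}^{-1-\nu}\eta\beta_k\le\nu\eta2^{1+\nu}.
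\]
Together with $\zeta_k\le(1+\alpha)\beta_k^{q-1}$, this gives $\beta_k\ge c'T^{-1/(2-q)}$ for all $k\le T$, with $c'>0$ independent of $T$. The three errors at a point $\beta>0$ are at least $\beta^2/2$, $\beta$ and $(1-1/q)\beta^q$, which proves the claim.

\emph{Part (c).} We use the classical polynomial argument for linear iterations. For $0<u\le1/\alpha$, take $\psi(\beta)=\beta^2/(2u)$, $\bar y=u$ and $z^0=0$. Then $K=1+\eta(m+n)(u/2+hu^2/4)$ is bounded over this family. The relative errors $\varepsilon=1-\beta/u$ and $\tilde\varepsilon=1-\tb/u$ start at $1$, and a step reads
\[
\varepsilon^+=\varepsilon-\eta u\,[\varepsilon+(\gamma-1)\tilde\varepsilon].
\]
Snapshots are convex combinations whose weights do not depend on $u$. Hence $1-\tb^S/u=Q(u)$ for a polynomial $Q$ of degree at most $T$ with $Q(0)=1$. The three errors are
\[
\tfrac12\big(uQ(u)\big)^2,\qquad \tfrac12\big|uQ(u)(2-Q(u))\big|,\qquad \tfrac12uQ(u)^2 .
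\]
Markov's inequality \cite{BE} states that a polynomial $R$ of degree at most $k$ satisfies $|R'(0)|\le2\alpha k^2\max_{[0,1/\alpha]}|R|$. Each of $uQ$, $uQ(2-Q)$ and $uQ^2$ has degree at most $2T+1$ and derivative $1$ at zero. The supremum of its absolute value on $(0,1/\alpha]$ is therefore at least $1/(2\alpha(2T+1)^2)$. Since $T=mS$ with $m$ fixed, the claim follows.
\end{proof}

\end{document}
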